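# Quickest Change Detection in Large Adaptive Censoring Networks with Bounded Likelihood Ratios: One Logarithm per Censoring Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the minimax detection delay of an adaptive censoring network depends on its number $N$ of censoring levels. The network has $M$ identical memoryless sensors with independent observations and a bounded log-likelihood ratio. Its average run length to false alarm must be at least $\zeta$, and it may make a fixed number $b$ of transmissions per slot, averaged over a run without change. Let $K=\min\{M,\ln\zeta\}$ be large, and let $\lambda$ be the $(N-1)$-fold logarithm of $K$. For $2\le N\le\ln^*K$, the optimal delay under both Lorden's and Pollak's criteria is
$$\frac{\ln\zeta}{MD}+\frac{\lambda+\ln\lambda}{J}+N+O(1),$$
uniformly in $M$, $\zeta$ and $N$. Here $D$ is the Kullback–Leibler divergence of one observation, and $J$ is the largest divergence that $b$ transmissions can deliver in one slot. With unrestricted levels the optimal delay is $\ln\zeta/(MD)+\ln^*K+O(1)$. When $M\ge\ln\zeta$, unlimited sensor memory improves this by at most a constant, and three memoryless levels asymptotically outperform every protocol without feedback.

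## I. Introduction

*Background and Motivations:* A censoring sensor saves energy by withholding uninformative observations [2]. Ren, Johansson, Shi and Shi [1] let the fusion center choose, by feedback, among $N$ stored censoring strategies, called levels. Their CuSum-AC algorithm is first-order optimal for a fixed network and a fixed communication rate, already with $N=2$. They expect more levels to help at moderate false alarm constraints [1, Remark 4], but a first-order analysis cannot measure this effect.

The effect becomes visible when the network grows and its total transmission budget stays fixed. Waking the whole network is then expensive, so it must be justified by evidence, and collecting that evidence also costs transmissions. We ask how much delay this causes, and how much of it each further level removes.

*Related Literature and Contributions:* Without a communication constraint, CuSum is optimal for Lorden's criterion [3], [5]. Censoring at a single sensor is studied in [6], and on-off observation control in [7]. The network schemes of [8], [9] use sensor memory in place of feedback, and the scheme of [10] attains a bounded excess delay in a fixed network. None of these works gives a lower bound in terms of the number of levels. Premkumar and Kumar [11] control the number of awake sensors in a Bayesian model. They describe the optimal policy in part, and observe that it wakes sensors quickly once a change is suspected.

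The closest asymptotic results concern dynamic sampling [12]–[14]. There, arbitrarily many samples can be examined sequentially in negligible time, and the delay can stay bounded under very strict false alarm constraints. In a network each feedback round takes a slot, and we show that for bounded log-likelihood ratios the delay is then unbounded.

Our results hold for identical sensors, a bounded log-likelihood ratio and a fixed budget averaged over the run.

1. We prove a lower bound for all $N$-level policies, with arbitrary rules for switching and stopping. With two levels the excess delay over CuSum is at least of order $\ln K$.
2. A variant of CuSum-AC matches the bound up to an additive constant that does not depend on $N$. Three levels reduce the excess to order $\ln\ln K$, and the best possible excess is $\ln^*K+O(1)$.
3. For sensors with unlimited memory, the delay is at least $\ln^*\zeta-O(1)$. Without feedback it is at least of order $\ln\ln\zeta$.

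The Gaussian mean shift does not have a bounded likelihood ratio, and Example 2 shows that the hierarchy collapses there.

Several ingredients are borrowed. Spending exponentially more on exponentially rarer events is the idea behind tower-type error bounds in feedback coding [15] and $\log^*$-round algorithms for finding the most biased coin [16]. The resets in our algorithm come from an auxiliary statistic in [1, Appendix C]. Expressing an averaged delay through the Shiryaev–Roberts statistic is standard [17]. The main new tool is a truncated information inequality for that statistic, applied at many scales at once (Lemmas 2 and 3).

*Organization:* Section II states the problem and Section III the algorithm. Section IV contains the main results, and Section V treats sensors with memory. Section VI gives two examples. The proofs are in the appendices.

*Notations:* $\ln_j$ is the $j$-fold iterate of $\ln$, with $\ln_0x=x$, and $\ln^*x=\min\{j\ge0:\ln_jx\le1\}$. The letters $c$ and $C$ denote positive constants that may change from line to line. These constants, the $O(1)$ terms and the meaning of "large" depend only on $f_0$, $f_1$ and $b$.

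## II. Problem Setup

Sensor $m\in\{1,\dots,M\}$ observes $X_{m,k}$ in slot $k\ge1$. All observations are independent. Their density, with respect to a fixed measure, is $f_0$ for $k<\nu$ and $f_1$ for $k\ge\nu$. We write $\mathbb P_\nu$ and $\mathbb E_\nu$ for this model, with $\nu=\infty$ meaning no change. Let $\ell=\ln(f_1/f_0)$ and $D=\int f_1\ell$.

**Assumption 1.** $D>0$, and $|\ell|\le B$ for some finite $B$.

This covers distinct laws on a finite alphabet with common support. It also covers location shifts in Laplace, logistic and Student noise.

A *level* is a vector $u=(\psi_1,\dots,\psi_M)$ of $[0,1]$-valued functions. Under $u$, sensor $m$ sends its current observation with probability $\psi_m(X_{m,k})$, using a private coin, and otherwise stays silent. A *censoring policy* selects the level $u_k$ from the information $\mathcal I_{k-1}$ held by the fusion center, and raises an alarm at a stopping time $T$. The fusion center may randomize. An *$N$-level policy* selects from a fixed list of at most $N$ levels. The $N$-level CuSum-AC algorithm is an example.

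The delays of Lorden [3] and Pollak [4] are
$$d_L=\sup_\nu\operatorname*{ess\,sup}\mathbb E_\nu[(T-\nu+1)^+\mid\mathcal I_{\nu-1}],\qquad d_P=\sup_\nu\mathbb E_\nu[T-\nu+1\mid T\ge\nu].$$
They satisfy $d_P\le d_L$. Let $n_k$ be the number of transmissions in slot $k$, and fix $b>0$.

**Problem 1.** Minimize $d_L$ or $d_P$ subject to
$$\zeta\le\mathbb E_\infty[T]<\infty,\qquad \mathbb E_\infty\Big[\sum_{k=1}^Tn_k\Big]\le b\,\mathbb E_\infty[T].\tag{1}$$

A policy satisfying (1) is called *admissible*. The allowed rate per sensor is $\epsilon=b/M$.

**Remark 1.** Constraint (1) bounds the long-run transmission rate of a system that restarts after each false alarm. The constraint used in [1] is instead
$$\limsup_{n\to\infty}\frac1n\,\mathbb E_\infty\Big[\sum_{k=1}^nn_k\Bigm|T\ge n\Big]\le b.\tag{2}$$
On its own, (2) is too weak for a lower bound. A policy could run CuSum on all the data up to a very late slot, then silence the sensors and stop with probability $1/2$ in each slot. The left side of (2) would be zero, and the delay would exceed that of CuSum by at most two. We therefore prove the lower bounds under (1). Our algorithm satisfies both (1) and (2).

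For a level $u$, let $Z_u$ be the log-likelihood ratio of one slot of received data, silences included. The *cost*, *information* and *affinity* of $u$ are
$$x(u)=\sum_m\int\psi_mf_0,\qquad I(u)=\mathbb E_1[Z_u],\qquad \rho(u)=\mathbb E_\infty[e^{Z_u/2}]=\mathbb E_1[e^{-Z_u/2}].$$
Put $\rho_*=\int\sqrt{f_0f_1}<1$, and define
$$J=\sup\{I(u):x(u)\le b\},\qquad K=\min\{M,\ln\zeta\}.$$

**Lemma 1.** *Under Assumption 1, there is a constant $\kappa$ such that the following hold for every level $u$.*

*(a) $I(u)\le\min\{\kappa x(u),MD\}$, and $I((1-\theta)u)\ge I(u)-\kappa\theta x(u)$ for $0\le\theta\le1$.*

*(b) For large $M$ we have $bD\le J\le\kappa b$, and $x(u)\le b$ implies $I(u)\le J-(b-x(u))D/2$.*

*(c) $\rho(u)\le e^{-cI(u)}$ and $\operatorname{Var}_1(Z_u)\le CI(u)$.*

## III. Ladder CuSum-AC Algorithm

Let $K$ be large and $2\le N\le\ln^*K$. Define
$$y_j=\ln_{N-j}K\quad(1\le j\le N),\qquad\lambda=y_1.$$
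Then $\lambda>1$, $y_{j+1}=e^{y_j}$, $y_N=K$, and $\ln^*K=N-1+\ln^*\lambda$. Put $R=4/(1-\rho_*)$.

*Levels.* Level 1 is any level whose cost $x_1$ and information $I_1$ satisfy
$$x_1\le b-\frac b{2\lambda},\qquad I_1\ge\max\Big\{\frac{bD}2,\ J-\frac{\kappa b}\lambda\Big\}.\tag{3}$$
To obtain one, take a level of cost at most $b$ and information at least $J-\kappa b/(2\lambda)$, and apply Lemma 1(a) with $\theta=1/(2\lambda)$. If the resulting information is below $bD/2$, use $\psi_m\equiv b/(2M)$ instead.

At level $j\ge2$, every sensor transmits with probability $x_j/M$ regardless of its observation, where
$$x_j=Ry_j\quad(2\le j<N),\qquad x_N=K.$$
These are valid probabilities because $R\ln K\le K\le M$.

*Thresholds.* Set
$$a_1=\lambda+\ln\lambda+\ln(1+16R/b),\qquad a_j=4y_j\quad(2\le j<N),\qquad a_N=\ln(2\zeta).$$

*Operation.* The algorithm runs in cycles, each beginning in stage 1. Stage $j$ uses level $j$ and sums the log-likelihood ratios received since the stage began. After each slot:

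- If the sum is at most $0$, the stage *fails* and a new cycle begins.
- If the sum is at least $a_j$, the stage *passes* and stage $j+1$ begins. A pass of stage $N$ raises the alarm.
- If the current cycle has lasted $\tau=\lceil\sqrt\zeta\rceil$ slots, the alarm is raised in any case.

The last rule only serves to simplify the verification of (2).

## IV. Performance Analysis

### A. Lower Bound

**Theorem 1.** *Let Assumption 1 hold and let $K$ be large.*

*(i) Every admissible censoring policy satisfies*
$$d_P\ge\frac{\ln\zeta}{MD}+\ln^*K-C.$$

*(ii) Let $2\le N\le\ln^*K$ and $\lambda=\ln_{N-1}K$. Every admissible $N$-level policy satisfies*
$$d_P\ge\frac{\ln\zeta}{MD}+\frac{\lambda+\ln\lambda}J+N-C.$$

### B. Optimality up to a Constant

**Theorem 2.** *Let Assumption 1 hold, let $K$ be large and let $2\le N\le\ln^*K$. The algorithm of Section III satisfies (1) and (2), and*
$$d_L\le\frac{\ln\zeta}{MD}+\frac{\lambda+\ln\lambda}J+N+C.$$

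Let $d_N^*$ be the infimum of either delay over admissible $N$-level policies, and let $d_\infty^*$ be the infimum over all admissible censoring policies. Since $\lambda\le e$ when $N=\ln^*K$, the two theorems give the following.

**Corollary 1.** *Under Assumption 1 and for large $K$,*
$$d_N^*-\frac{\ln\zeta}{MD}=\begin{cases}\dfrac{\ln_{N-1}K+\ln_NK}J+N+O(1),&2\le N\le\ln^*K,\\[2mm]\ln^*K+O(1),&\ln^*K\le N\le\infty.\end{cases}$$

**Remark 2.** The term $\ln\zeta/(MD)$ is, up to a constant, the delay of CuSum with all the data. The term $\lambda/J$ is the time needed at level 1 to justify switching to level 2. The term $(\ln\lambda)/J$ arises because the higher levels receive only a fraction of order $1/\lambda$ of the budget. Each further level then takes about one slot.

**Remark 3.** For $2\le N\le\ln^*K$ we have $d_N^*-d_\infty^*=(\lambda+\ln\lambda)/J-\ln^*\lambda+O(1)$. The loss from restricting the levels is therefore bounded if and only if $N\ge\ln^*K-O(1)$. No fixed number of levels suffices as $K\to\infty$.

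**Remark 4.** For Lebesgue densities, as in [1], the sensors need no coins. By Lyapunov's convexity theorem, each $\psi_m$ can be replaced by a $\{0,1\}$-valued function with the same integrals against $f_0$, $f_1$, $f_1\ell$, $f_1\ell^2$ and $\sqrt{f_0f_1}$. This preserves cost, information, affinity and variance, which are all that the proof of Theorem 2 uses.

## V. Extension to Sensors with Memory

In a *general protocol*, all parties share a clock and a random seed. In each slot, a sensor either stays silent or sends an arbitrary message, which counts as one transmission. Its action may depend on the seed, on all its own observations so far, and on all earlier feedback. After each slot the fusion center may stop or send arbitrary feedback, based on the seed and the messages received. The protocol is *feedback-free* if the sensors receive nothing. Admissibility is again defined by (1).

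**Theorem 3.** *Let Assumption 1 hold, let $\zeta$ be large and let $M$ be arbitrary.*

*(i) Every admissible general protocol satisfies $d_P\ge\ln^*\zeta-C$.*

*(ii) Every admissible feedback-free protocol satisfies $d_P\ge(\ln_2\zeta-5\ln_3\zeta)/B-C$.*

**Remark 5.** Suppose $M\ge\ln\zeta$, so that $\ln^*K=\ln^*\zeta-1$. Then our algorithm with $\ln^*K$ levels is within a constant of the best general protocol. With three levels its delay is $O(\ln_3\zeta)$, while every feedback-free protocol needs order $\ln_2\zeta$ at least. In this regime, this proves the advantage over locally run CuSum schemes that [1] argues for informally.

## VI. Examples

*Example 1.* Let the observations be binary, with $f_0(1)=1/4$ and $f_1(1)=3/4$, so that $B=\ln3$ and $D=\frac12\ln3$. Take $b=1$ and $\zeta=e^M$.

A sensor that sends only its ones has cost $1/4$ and information $D$. By (4) below, the information of one sensor is convex in $(\psi(0),\psi(1))\in[0,1]^2$. Checking the four vertices shows that it never exceeds $4D$ times the cost. Hence $J=4D=\ln9$ for $M\ge4$, and we obtain the following delays.

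| Architecture | Optimal delay, up to $O(1)$ |
|---|---|
| No communication constraint | bounded |
| Unlimited memory, no feedback | at least $(\ln M-5\ln_2M)/\ln3$ |
| No memory, two levels | $(\ln M+\ln_2M)/\ln9$ |
| No memory, three levels | $(\ln_2M+\ln_3M)/\ln9$ |
| Unrestricted feedback, with or without memory | $\ln^*M$ |

*Example 2.* Assumption 1 cannot be dropped from Theorem 1. Let $f_0=\mathcal N(0,1)$ and $f_1=\mathcal N(\theta,1)$ with $\theta>0$. Run the algorithm with $N=2$, but at level 1 let each sensor transmit when its observation exceeds $z$, where this event has pre-change probability $p=b/(2M)$.

Then $z\sim\sqrt{2\ln M}$, and the post-change probability of the event is $q\ge pe^{\theta z-\theta^2/2}$. Comparing with the transmission indicators alone gives, for large $M$,
$$\rho_1\le\exp\{-M(\sqrt q-\sqrt p)^2/2\}\le M^{-2},$$
where $\rho_1$ is the affinity of level 1. Since $a_1\le2\ln M$, inequality (18) below bounds the mean passage time $\mu_1$ of stage 1 by $2$. Appendix C uses Assumption 1 only to bound $\rho_1$, $\mu_1$ and $\int f_1\ell^2$. So two levels already give $d_L\le\ln\zeta/(MD)+C$.

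## VII. Conclusion and Future Work

For identical sensors with a bounded log-likelihood ratio and a fixed total budget, we have found the optimal delay of adaptive censoring with $N\ge2$ levels up to an additive constant. Each added level takes one more logarithm of the leading excess term, until the excess reaches $\ln^*K$.

We have not optimized the constants, and Assumption 1 is not shown to be necessary. It remains open how the hierarchy behaves for unbounded likelihood ratios with very light tails, and when the change affects only an unknown subset of the sensors.

## Appendix A: Proof of Lemma 1

Write $L=e^\ell$ and $G(r)=L\ln(L/r)-L+r\ge0$. Let $\kappa$ be the maximum of this expression over $L,r\in[e^{-B},e^B]$. The information $I^\psi$ of one sensor using $\psi$ satisfies
$$D-I^\psi=\min_{r\in[e^{-B},e^B]}\int(1-\psi)\,G(r)\,f_0.\tag{4}$$
Indeed, the minimizer is the likelihood ratio of silence, $r=\int(1-\psi)f_1/\int(1-\psi)f_0$, and substituting it gives (4). If silence has probability zero, both sides vanish.

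(a) By (4), $I^\psi\le D$, and $I^\psi-I^{\psi'}\le\kappa\int(\psi-\psi')f_0$ whenever $\psi'\le\psi$. Take $\psi'=0$ and $\psi'=(1-\theta)\psi$, and sum over the sensors.

(b) The level $\psi_m\equiv b/M$ has information $bD$, and $J\le\kappa b$ follows from (a). Let $\delta=b-x(u)$, and replace each $\psi_m$ by $\psi_m+(\delta/M)(1-\psi_m)$. The new cost is at most $b$. By (4), the information increases by $(\delta/M)(MD-I(u))$, which is at least $\delta D/2$ for large $M$.

(c) The censored likelihood ratio $\Lambda$ of one sensor lies in $[e^{-B},e^B]$. On this interval the functions $z\ln z-z+1$, $(\sqrt z-1)^2/2$ and $z\ln^2z$ are within constant factors of each other. Their $\mathbb P_\infty$-means at $z=\Lambda$ are the information, one minus the affinity, and $\mathbb E_1[\ln^2\Lambda]$. Across sensors, informations and variances add and affinities multiply. ∎

## Appendix B: Proof of Theorem 1

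Assume $d_P<\infty$. We designate at most one level as the *base level*. For the analysis, we enlarge the fusion center's filtration by revealing $X_{1,k}$ in every slot that does not use the base level.

Let $\Lambda_k$ be the likelihood ratio of the enlarged data of slot $k$. It is the likelihood ratio of a level $\tilde u_k$, which equals $u_k$ in base slots and has $\psi_1$ replaced by $1$ otherwise. Thus $I(\tilde u_k)\le\kappa x(u_k)+D$, and $\rho(\tilde u_k)\le\rho_*$ outside the base slots. Define
$$Y_1=1,\qquad Y_{k+1}=1+Y_k\Lambda_k.$$

For a predictable sequence $h_k$ and a predictable set $S$ of slots, write
$$\langle h\rangle=\frac{\mathbb E_\infty[\sum_{k\le T}h_k]}{\mathbb E_\infty[T]},\qquad\langle h;S\rangle=\langle h\mathbf 1_S\rangle.$$
This is an average with respect to a probability measure. Inside the brackets, $Y,x,I,\rho$ stand for $Y_k,x(u_k),I(\tilde u_k),\rho(\tilde u_k)$. By (1), $\langle x\rangle\le b$, and hence $\langle I\rangle\le C$.

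Since $Y_k=\sum_{\nu\le k}\prod_{i=\nu}^{k-1}\Lambda_i$, a change of measure gives
$$\langle Y\rangle=\frac{\sum_\nu\mathbb E_\nu[(T-\nu+1)^+]}{\sum_\nu\mathbb P_\infty(T\ge\nu)}\le d_P.$$
It therefore suffices to bound $\Delta=\langle Y\rangle-\ln\zeta/(MD)$ from below. Put $\eta=\langle\ln Y\rangle\ge0$.

**Lemma 2.** *For every $A\ge1$,*
$$\ln A\le\eta+A/\zeta+\big\langle\min\{YI,\ A,\ Y\ln(eA)\}\big\rangle.\tag{5}$$
*Moreover, $\langle(1-\rho)\sqrt Y\rangle\le1$.*

*Proof.* Let $H(y)=y\ln(eA/y)$ for $0\le y\le A$, and $H(y)=A$ for $y\ge A$. Then $H$ is concave with values in $[0,A]$, and $H(y)+y\ln y$ is convex.

Let $\Lambda$ be a likelihood ratio with information $I$. Jensen's inequality for the convex function gives $H(y)-\mathbb E_\infty[H(y\Lambda)]\le yI$. For $y\ge1$ this difference is also at most $H(y)\le\min\{A,y\ln(eA)\}$. Concavity gives $H(y)-H(y-1)\ge H'(y)\ge\ln A-\ln y$. Now take expectations in the telescoping identity
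$$H(Y_T\Lambda_T)=\sum_{k\le T}[H(Y_k)-H(Y_k-1)]-\sum_{k\le T}[H(Y_k)-H(Y_k\Lambda_k)].$$
The summands are bounded and the left side is at most $A$. Dividing by $\mathbb E_\infty[T]\ge\zeta$ gives (5).

For the second claim, $\sqrt{Y_{k+1}}\le1+\sqrt{Y_k\Lambda_k}$ gives $\sum_{k\le T}\sqrt{Y_k}\le T+\sum_{k\le T}\sqrt{Y_k\Lambda_k}$. Hence $\langle\sqrt Y\rangle\le1+\langle\rho\sqrt Y\rangle$, and both sides are finite. ∎

The second claim gives $\langle\sqrt Y;\text{not base}\rangle\le C$. Let $t_1=\langle Y;\text{base}\rangle$, and let $\rho_1$ be the affinity of the base level. By Jensen's inequality,
$$\eta\le2\ln\langle\sqrt Y\rangle\le2\ln\big(C+\min\{t_1,(1-\rho_1)^{-1}\}\big).\tag{6}$$
If there is no base level, the minimum is read as zero.

Define the *lost time* on $S$ by $w(S)=\langle Y(1-I/(MD));S\rangle\ge0$, and let $w$ be the lost time on all slots. Taking $A=\zeta$ in (5) gives $\langle YI\rangle\ge\ln\zeta-1-\eta$, that is,
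$$\Delta\ge w-\frac{1+\eta}{MD}.\tag{7}$$

**Lemma 3.** *Let $S$ contain all base slots, and let $\Theta=2+\eta+\langle YI;S\rangle$. Then*
$$w(S^c)\ge\ln^*K-\ln^*\Theta-C.$$

*Proof.* Put $A_0=\Theta$ and $A_{i+1}=\exp(A_i^2)$. Let $n$ be the number of indices $i\ge0$ with $A_{i+1}\le K$. For $i<n$, apply (5) with $A=\sqrt{A_{i+1}}\le\zeta$, and split the average into four parts:

- The set $S$ contributes at most $\langle YI;S\rangle$.
- The set $S^c\cap\{Y\le A_i\}$ contributes at most $A_i\langle I\rangle\le CA_i$.
- On $S^c\cap\{Y>A_{i+1}\}$ we have $A\le\sqrt Y$, so this set contributes at most $C$.
- The remaining set contributes at most $\ln(eA)\langle Y;S^c,\ A_i<Y\le A_{i+1}\rangle$.

Since $\ln A=A_i^2/2$ and $\Theta\le A_i$, it follows that
$$\langle Y;S^c,\ A_i<Y\le A_{i+1}\rangle\ge\frac{A_i^2/2-CA_i}{1+A_i^2/2}\ge1-\frac{C}{A_i}.$$
These bands are disjoint and $A_i\ge2^{i+1}$, so $\langle Y;S^c,\ Y\le K\rangle\ge n-C$. Also $\langle YI;Y\le K\rangle\le CK\le CM$. Hence $w(S^c)\ge n-C$.

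Finally, $z_i=3A_i^2$ satisfies $z_{i+1}\le e^{z_i}$ and $K<z_{n+1}$. So $\ln^*K\le n+1+\ln^*(3\Theta^2)\le n+3+\ln^*\Theta$. ∎

**Proof of part (i).** Use no base level and take $S=\emptyset$. Then $\eta\le C$ by (6), and the claim follows from Lemma 3 and (7).

**Proof of part (ii).** If $\lambda$ is below any given constant, the claim follows from part (i), because $N\le\ln^*K$ and $J\ge bD$. So let $\lambda$ be large, and note that $M\ge K\ge e^\lambda$. We may also assume $\Delta\le N+2\lambda/J$, since otherwise there is nothing to prove.

Add unused levels if necessary, so that the list has exactly $N$ entries. Let level 1 be a cheapest level, and make it the base level. Write $x_j$ for the cost of level $j$ and $I_j$ for its information after the enlargement. Order the other levels so that $I_2\le\dots\le I_N$. Define
$$t_j=\langle Y;\text{level }j\rangle,\qquad w_j=w(\text{level }j),\qquad\pi_j=\langle1;\text{level}>j\rangle,$$
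$$\Theta_j=2+\eta+\sum_{i\le j}t_iI_i.$$
If $I_j\le MD/2$, then $t_j\le2w_j$. This applies to $j=1$, because $x_1\le b$.

*Step 1: Preliminary bounds.* By (6), $\eta\le2\ln(C+2w)$. Since $\Delta\le C\ln K$ and $M\ge K$, inequality (7) first gives $w\le C\ln K$, and then
$$w\le\Delta+1\le N+C\lambda.\tag{8}$$
Lemma 3 with $S=\{\text{level}\le j\}$ gives
$$w\ge w_1+\dots+w_j+\ln^*K-\ln^*\Theta_j-C.\tag{9}$$
As $N\le\ln^*K$, these two inequalities imply
$$w_j\le\ln^*\Theta_j+C\lambda\le2\sqrt{\Theta_j}+C\lambda.\tag{10}$$
By (6), $\Theta_1\le C(1+t_1)$. So (10) gives $t_1\le C\sqrt{1+t_1}+C\lambda$, and therefore
$$t_1\le C\lambda,\qquad\Theta_1\le C\lambda,\qquad\eta\le2\ln\lambda+C.\tag{11}$$

*Step 2: Level 2 must be highly informative.* Apply (5) with $A=(\pi_j+1/\zeta)^{-1}$. Bound the minimum by $YI$ on the levels up to $j$, and by $A$ on the others. This gives
$$\sum_{i\le j}t_iI_i\ge-\ln(\pi_j+1/\zeta)-1-\eta,\tag{12}$$
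which holds trivially if $A<1$. In particular, $\Theta_N>\ln\zeta\ge K$.

Put $Q_j=\max\{\Theta_j,\lambda\}$. We claim that, for $j<N$,
$$4Q_j\le\ln K\quad\Longrightarrow\quad4Q_{j+1}\le e^{4Q_j}.\tag{13}$$
Under the hypothesis, (12) gives $\pi_j\ge e^{-Q_j}-1/\zeta\ge e^{-Q_j}/2$. Since $\pi_jI_{j+1}\le\langle I\rangle\le C$, we get $I_{j+1}\le Ce^{Q_j}\le CK^{1/4}\le MD/2$. Hence $t_{j+1}\le2w_{j+1}$, and (10) gives
$$\Theta_{j+1}\le Q_j+Ce^{Q_j}\big(\sqrt{\Theta_{j+1}}+Q_j\big).$$
Thus $\Theta_{j+1}\le Ce^{2Q_j}$. This proves (13), because $Q_j\ge\lambda$ is large.

Recall that $y_2=e^\lambda$, $y_{j+1}=e^{y_j}$ and $y_N=K$. If $4Q_2\le y_2$, then (13) gives $4Q_j\le y_j$ for all $2\le j\le N$, which contradicts $\Theta_N>K$. So $\Theta_2>e^\lambda/4$, and (11) gives $t_2I_2\ge e^\lambda/5$. Either $I_2>MD/2\ge De^\lambda/2$, or $t_2\le2w_2$. In both cases
$$I_2\ge\frac{ce^\lambda}{1+w_2}.\tag{14}$$

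If $N\ge3$, then $4Q_1\le C\lambda\le e^\lambda\le\ln K$. So (13) gives $\Theta_2\le e^{C\lambda}$, and hence $\ln^*\Theta_2\le\ln^*\lambda+2$. Since $\ln^*K=N-1+\ln^*\lambda$, inequality (9) yields
$$w\ge w_1+w_2+N-C.\tag{15}$$
For $N=2$ this is trivial. Comparing (15) with (8) gives $w_2\le C\lambda$.

*Step 3: The time spent at level 1.* Let $\delta=b-x_1\in[0,b]$. By (14) and $w_2\le C\lambda$, every $j\ge2$ satisfies
$$x_j-x_1\ge\frac{I_2-D}\kappa-b\ge\frac{ce^\lambda}{1+w_2}.$$
Since $\langle x-x_1\rangle\le\delta$, this gives $\pi_1\le C\delta(1+w_2)e^{-\lambda}$. Also $1/\zeta\le e^{-K}\le e^{-\lambda}/\lambda$. Inserting both bounds in (12) gives
$$t_1I_1\ge\Gamma:=\lambda+\ln\lambda-\ln(1+\delta\lambda)-\ln(1+w_2)-\eta-C.$$

By (11) and $w_2\le C\lambda$, we have $\Gamma\ge\lambda/2$. Since $t_1\le C\lambda$, it follows that $I_1\ge c$. Lemma 1(c) and (6) now improve the bound on $\eta$ to $\eta\le C$. Lemma 1(b) gives $J/I_1\ge1+c\delta$. Therefore
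$$Jt_1\ge(1+c\delta)\Gamma\ge\Gamma+c\delta\lambda/2\ge\lambda+\ln\lambda-\ln(1+w_2)-C,$$
where we used that $cz/2-\ln(1+z)$ is bounded below for $z\ge0$.

Finally, $w_1\ge t_1-1$, because $t_1I_1\le C\lambda\le MD$. By (8) and (15),
$$\Delta\ge\frac{\lambda+\ln\lambda}J+N+\Big(w_2-\frac{\ln(1+w_2)}J\Big)-C.$$
The term in parentheses is bounded below, since $J\ge bD$. ∎

## Appendix C: Proof of Theorem 2

Let $I_j$ and $\rho_j$ be the information and affinity of level $j$. By (3) and Lemma 1(c), $\rho_1\le e^{-c}$. For $j\ge2$, direct computation gives $I_j=x_jD$, a post-change variance of at most $x_j\int f_1\ell^2$, and $\rho_j\le e^{-(1-\rho_*)x_j}$. So for large $K$,
$$\rho_j\le e^{-4y_j}\quad(2\le j<N),\qquad\rho_j\le y_j^{-6}\le\tfrac12\quad(2\le j\le N).$$
If $S_n$ is a sum of $n$ log-likelihood ratios of level $j$, Markov's inequality gives
$$\mathbb P_\infty(S_n>0)\le\rho_j^n,\qquad\mathbb P_1(S_n\le a)\le e^{a/2}\rho_j^n.\tag{16}$$
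By the maximal inequality for the martingale $e^{S_n}$, stage $j$ passes with $\mathbb P_\infty$-probability at most $e^{-a_j}$.

*Step 1: False alarms.* Extend the process by starting a new cycle after each alarm. Under $\mathbb P_\infty$ the cycles are i.i.d. Call a cycle *bad* if it ends in an alarm, and let $\alpha>0$ be the probability of this. A cycle of $\tau$ slots contains a stage of at least $\tau/N$ slots. Since $N\le\ln\zeta$, inequality (16) gives
$$\alpha\le e^{-a_N}+Ne^{-c(\tau/N-1)}\le1/\zeta.$$
Hence $\zeta\le1/\alpha\le\mathbb E_\infty[T]\le\tau/\alpha<\infty$.

*Step 2: Communication.* By (16), a stage $j\ge2$ has mean duration at most $2$ under $\mathbb P_\infty$. So the expected number of transmissions that one cycle makes above level 1 is at most
$$2\sum_{j=2}^Nx_je^{-a_1-\dots-a_{j-1}}\le2Re^{-a_1}\Big(e^\lambda+\sum_{j=3}^Ny_j^{-3}\Big)\le4Re^{\lambda-a_1}\le\frac b{4\lambda}.\tag{17}$$

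Let $g(i)$ be the probability that no bad cycle starts in slots $1,\dots,i$, with $g(i)=1$ for $i\le0$. The function $g$ is nonincreasing, and $g(1)=1-\alpha$. Restarting at the first cycle that begins after slot $i$ shows that $g(i+i')\ge g(i)g(i')$ for $i,i'\ge0$.

Fix $k\le n$, and let $E$ be the event that no bad cycle starts by slot $k-\tau$. This event is determined before slot $k$, and it contains $\{T\ge n\}$. Level 1 contributes at most $x_1g(k-\tau)$ to $\mathbb E_\infty[n_k;E]$.

For the higher levels, decompose according to the start $s\in(k-\tau,k]$ of the cycle covering slot $k$. The event that $E$ holds and a cycle starts at $s$ is determined before slot $s$, and has probability at most $g(k-\tau)$. Summing over $s$ counts each slot of a cycle at most once. So (3) and (17) give
$$\mathbb E_\infty[n_k;E]\le b\Big(1-\frac1{4\lambda}\Big)g(k-\tau).$$

The next cycle starts by slot $k+\tau$. On $\{T\ge n\}$, no bad cycle starts in the first $n-k-2\tau$ slots counted from that start. Given the past, this has probability $g(n-k-2\tau)$. On the other hand,
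$$\mathbb P_\infty(T\ge n)\ge g(n)\ge g(k-\tau)\,g(n-k-2\tau)\,(1-\alpha)^{3\tau}.$$
Since $3\tau\alpha\le1/(4\lambda)$ for large $K$, we conclude that
$$\mathbb E_\infty[n_k\mid T\ge n]\le b\Big(1-\frac1{4\lambda}\Big)(1-\alpha)^{-3\tau}\le b\qquad\text{for all }k\le n.$$
This gives (2). Taking $n=k$, multiplying by $\mathbb P_\infty(T\ge k)$ and summing over $k$ gives (1).

*Step 3: Delay.* Condition on any history before the change. We ignore the limit $\tau$, which can only shorten the delay. Let $\mu_j$ be the mean time for the post-change random walk of level $j$ to reach $a_j$ from $0$.

Consider only the slots spent at level $j$. Along these slots the stage statistic starts from a nonnegative value, and a failure replaces a nonpositive value by $0$. It therefore dominates the random walk until the next pass. So the mean number of level-$j$ slots up to each next pass is at most $\mu_j$.

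By (16), a newly started stage $i\ge2$ fails with probability at most $2\rho_i$. After a pass of stage $j<N$, the algorithm thus uses level $j$ again with probability at most
$$F_j=2\sum_{i>j}y_i^{-6}\le4y_{j+1}^{-6}=4e^{-6y_j}.$$
The mean total time at level $j$ is at most $\mu_j\sum_{r\ge0}F_j^r$. Hence
$$d_L\le\mu_N+\sum_{j<N}\mu_j(1+8e^{-6y_j}).$$

By (16),
$$\mu_j\le1+e^{a_j/2}\frac{\rho_j}{1-\rho_j}.\tag{18}$$
For $2\le j<N$ this gives $\mu_j\le1+2e^{-2y_j}$.

For the first and last stages we use Lorden's overshoot bound [18]: a random walk with i.i.d. increments $Z$ of mean $I>0$ exceeds $a\ge0$ in mean time at most $a/I+\mathbb E[(Z^+)^2]/I^2$. With (3) and the variance bounds, it gives
$$\mu_1\le\frac{a_1}{I_1}+C\le\frac{\lambda+\ln\lambda}J+C,\qquad\mu_N\le\frac{\ln(2\zeta)}{KD}+C\le\frac{\ln\zeta}{MD}+C.$$
The last inequality holds both when $K=M$ and when $K=\ln\zeta$. Since $y_j\ge j$, the error terms are summable, and the theorem follows. ∎

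## Appendix D: Proof of Theorem 3

Define two laws $\mathbb Q_0$ and $\mathbb Q_1$ as follows. Draw $\nu$ with probability $\mathbb P_\infty(T\ge\nu)/\mathbb E_\infty[T]$. Draw the seed and the observations before $\nu$ from $\mathbb P_\infty(\cdot\mid T\ge\nu)$. Let $\mathcal H_0$ be generated by these variables. Under $\mathbb Q_i$, all later observations have density $f_i$.

Renumber the slots so that $\nu$ becomes slot 1, and put $\sigma=T-\nu+1$. Summing over $\nu$ and using (1) gives
$$\mathbb E^{\mathbb Q_1}[\sigma]\le d_P,\qquad\mathbb Q_0(\sigma\le j)\le j/\zeta,\qquad\mathbb E^{\mathbb Q_0}[n_j;\sigma\ge j]\le b.\tag{19}$$

Call a sensor *active* at time $j$ if it has transmitted in one of the slots $1,\dots,j$, and let $U_j$ be the number of active sensors. Let $\mathcal H_j$ be generated by $\mathcal H_0$, the activation times up to $j$, and all observations of the active sensors in slots $1,\dots,j$. These data determine all messages and feedback through slot $j$, and hence the event $\{\sigma\le j\}$.

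For an inactive sensor $m$, they reveal only that its $j$ observations lie in the set of strings that keep it silent under this feedback. Given $\mathcal H_j$, the inactive sensors are therefore independent, each conditioned on its own set. Let $s_{m,j}$ be the probability of that set under $f_0^{\otimes j}$.

The likelihood ratio $L_j$ of $\mathbb Q_1$ to $\mathbb Q_0$ on $\mathcal H_j$ is thus a product over the sensors. Each factor is at most $e^{Bj}$, and the factor of an inactive sensor is also at most $1/s_{m,j}$. Since $\min\{a,-\ln s\}\le(1+a)(1-s)$ for $a\ge0$ and $0<s\le1$,
$$\ln L_j\le(1+Bj)\Big(U_j+\sum_{m\text{ inactive}}(1-s_{m,j})\Big).\tag{20}$$

**Proof of part (i).** We may assume that feedback silences all sensors after the alarm. Let $p_{m,i}$ be the $\mathbb Q_0$-probability, given $\mathcal H_{i-1}$, that sensor $m$ becomes active in slot $i$. Put
$$V_j=U_j+\sum_{i\le j}\sum_mp_{m,i}.$$
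By (19), $\mathbb E^{\mathbb Q_0}[V_j]=2\,\mathbb E^{\mathbb Q_0}[U_j]\le2bj$. An inactive sensor has $s_{m,j}=\prod_{i\le j}(1-p_{m,i})$, so (20) gives $\ln L_j\le(1+Bj)V_j$.

Given $\mathcal H_j$, the two conditional laws of the first $j+1$ observations of an inactive sensor have density ratio at most $e^{B(2j+1)}$. Hence
$$\mathbb E^{\mathbb Q_1}[V_{j+1}\mid\mathcal H_j]\le e^{B(2j+1)}\,\mathbb E^{\mathbb Q_0}[V_{j+1}\mid\mathcal H_j].$$

Take a large integer $v$, and set $v_0=v$ and $v_{j+1}=\exp(v_j^3)$. Then $v_j\ge v+j$. Markov's inequality and a change of measure on $\mathcal H_j$ give
$$\mathbb Q_1(V_j\le v_j,\ V_{j+1}>v_{j+1})\le\frac{2b(j+1)\,e^{B(2j+1)+(1+Bj)v_j}}{v_{j+1}}\le e^{-v_j}.$$
Since $V_0=0$, it follows that $\mathbb Q_1(V_j>v_j)\le2e^{-v}$ for all $j$. Whenever $v_{j+1}\le\zeta$, inequality (19) then gives
$$\mathbb Q_1(\sigma\le j)\le2e^{-v}+e^{(1+Bj)v_j}j/\zeta\le3e^{-v}.$$

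The sequence $z_j=4v_j^3$ satisfies $z_{j+1}\le e^{z_j}$. So $\ln^*v_{j+1}\le j+1+\ln^*(4v^3)\le j+v$, and $v_{j+1}\le\zeta$ whenever $j<\ln^*\zeta-v$. Thus $\mathbb Q_1(\sigma<\ln^*\zeta-v)\le3e^{-v}$ for every large integer $v$. Summing over $v$ gives $\mathbb E^{\mathbb Q_1}[\sigma]\ge\ln^*\zeta-C$.

**Proof of part (ii).** Now let the sensors run on after the alarm, and put $j=\lfloor(\ln_2\zeta-5\ln_3\zeta)/B\rfloor$. Without feedback, $s_{m,j}$ is defined for every sensor and is $\mathcal H_0$-measurable. Put $W=\sum_m(1-s_{m,j})$.

Given $\mathcal H_0$, the count $U_j$ is a sum of independent indicators. Its mean is $W$ under $\mathbb Q_0$ and at most $e^{Bj}W$ under $\mathbb Q_1$. If $W>j^2\ge8$, Chebyshev's inequality gives $\mathbb Q_0(U_j>j^2/2\mid\mathcal H_0)\ge1/2$. The two laws agree on $\mathcal H_0$, so (19) gives
$$\mathbb Q_1(W>j^2)\le2\,\mathbb Q_0(U_j>j^2/2)\le2j/\zeta+4b/j.$$
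By Markov's inequality, $\mathbb Q_1(W\le j^2,\ U_j>j^3e^{Bj})\le1/j$.

Outside these two events, (20) gives $\ln L_j\le Cj^4e^{Bj}\le\frac12\ln\zeta$ for large $\zeta$. Therefore
$$\mathbb Q_1(\sigma\le j)\le C/j+j/\sqrt\zeta\le C/j,$$
and $d_P\ge j(1-C/j)=j-C$. ∎

## References

[1] X. Ren, K. H. Johansson, D. Shi and L. Shi, "Quickest change detection in adaptive censoring sensor networks," *IEEE Trans. Control Netw. Syst.*, vol. 5, no. 1, 2018; arXiv:1503.04999.

[2] C. Rago, P. Willett and Y. Bar-Shalom, "Censoring sensors: A low-communication-rate scheme for distributed detection," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 32, 1996.

[3] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, 1971.

[4] M. Pollak, "Optimal detection of a change in distribution," *Ann. Statist.*, vol. 13, 1985.

[5] G. V. Moustakides, "Optimal stopping times for detecting changes in distributions," *Ann. Statist.*, vol. 14, 1986.

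[6] X. Ren, J. Chen, K. H. Johansson and L. Shi, "Quickest change detection with a censoring sensor in the minimax setting," arXiv:1411.3107.

[7] T. Banerjee and V. V. Veeravalli, "Data-efficient quickest change detection in minimax settings," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[8] Y. Mei, "Quickest detection in censoring sensor networks," *Proc. IEEE ISIT*, 2011.

[9] T. Banerjee and V. V. Veeravalli, "Data-efficient minimax quickest change detection in a decentralized system," arXiv:1408.4747.

[10] G. Fellouris and G. V. Moustakides, "Bandwidth and energy efficient decentralized sequential change detection," arXiv:1210.2029.

[11] K. Premkumar and A. Kumar, "Optimum sleep–wake scheduling of sensors for quickest event detection in small extent wireless sensor networks," arXiv:1105.6024.

[12] D. Assaf, "A dynamic sampling approach for detecting a change in distribution," *Ann. Statist.*, vol. 16, 1988.

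[13] D. Assaf and Y. Ritov, "Dynamic sampling procedures for detecting a change in the drift of Brownian motion: A non-Bayesian model," *Ann. Statist.*, vol. 17, 1989.

[14] D. Assaf, M. Pollak, Y. Ritov and B. Yakir, "Detecting a change of a normal mean by dynamic sampling with a probability bound on a false alarm," *Ann. Statist.*, vol. 21, 1993.

[15] R. G. Gallager and B. Nakiboğlu, "Variations on a theme by Schalkwijk and Kailath," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[16] A. Agarwal, S. Agarwal, S. Assadi and S. Khanna, "Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons," *Proc. COLT*, 2017.

[17] M. Pollak and A. G. Tartakovsky, "Optimality properties of the Shiryaev–Roberts procedure," *Statist. Sinica*, vol. 19, 2009.

[18] G. Lorden, "On excess over the boundary," *Ann. Math. Statist.*, vol. 41, 1970.
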